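# Graph Kernels over Semirings

Claude

*Autonomous unpublished manuscript*

## Abstract

Random walk graph kernels, rational kernels, and R-convolution kernels can be evaluated in any commutative semiring, after which a read-out function $\psi$ turns the result into a real number. The standard way to guarantee a positive semi-definite kernel is to let $\psi$ be a semiring morphism. We ask which other read-outs work. Over a finitely generated semiring, we show that a valid read-out can separate two values only if a morphism does. We then extend Schoenberg's theorem on dot product kernels to semirings: the valid read-outs are exactly the series of positive multi-additive forms, provided that some integer $d\ge2$ is invertible or that $\psi$ grows slowly. No topology is assumed. For the counting semiring, which governs unweighted graphs, we find a sharp threshold. A valid read-out of growth $O(e^{c\sqrt n})$ with $c<2\pi$ is a power series with nonnegative coefficients, whereas at $c=2\pi$ any finite number of nonconstant coefficients can be prescribed at will. Finally, we show that on bounded semirings our series are mixtures of products of morphisms, and that on polynomial semirings they need not be.

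**Keywords:** Graph Kernels, Rational Kernels, R-Convolution Kernels, Semirings, Morphisms, Schoenberg's Theorem, Entire Functions.

## 1. Introduction

This section poses the question, fixes notation, and summarizes the answer.

### 1.1 Background

Kernels between structured objects are usually computed by adding and multiplying weights. Such a computation runs unchanged in any commutative semiring. Over the natural numbers it counts matching walks, over the tropical semiring it finds the best match, and over polynomials it returns a generating function. Cortes et al. (2004) built rational kernels on this observation, and Vishwanathan et al. (2008) connected them to random walk graph kernels (Gärtner et al., 2003) and R-convolutions (Haussler, 1999). A learning algorithm needs real numbers, so the semiring value is passed through a function $\psi$, which we call the *read-out*. The result must be positive semi-definite (*p.s.d.*).

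Both Cortes et al. and Vishwanathan et al. secure this by taking $\psi$ to be a morphism. The latter note that some semirings have no morphism, and in their Section 6.2 they leave open when a semiring R-convolution is *p.s.d.* This suggests two questions: "Can one do without a morphism?" and "Which read-outs are there besides morphisms?"

For real weights the answer is classical: $\psi$ must be a power series with nonnegative coefficients (Schoenberg, 1942; Rudin, 1959). Vasudeva (1979) treated positive entries, and FitzGerald et al. (1995) several variables. The closest general result comes from the theory of nonlinear completely positive maps (Ando and Choi, 1986; Arveson, 1987). There, Beltiţă and Neeb (2014) expand such maps into homogeneous parts when they are bounded on the unit ball of a real seminormed involutive algebra. They allow noncommutative algebras and operator values, but rely on real scalars, subtraction, and a seminorm. A semiring need have none of these.

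Discrete domains have been studied under other notions of positivity. Guillot et al. (2024) consider maps from a finite field to itself. Damase and Pascoe (2026) extend Schoenberg's characterization to sets such as $\mathbb Z$, assuming that $\psi$ preserves positivity of partially specified matrices; this is more than a kernel on integer features requires. Negative coefficients are known to occur for matrices of fixed size (Khare and Tao, 2017) and for binary features (*e.g.,* Khardon et al., 2005). We bound neither the size of the matrices nor the features.

Our aim is to answer the two questions for general commutative semirings, and to determine how far Schoenberg's theorem extends to walk counts.

### 1.2 Semiring Concepts

Throughout, $\mathbb K$ is a commutative semiring, written with the ordinary symbols $+,\cdot,0,1$. An integer $n\in\mathbb N=\{0,1,\dots\}$ also denotes the sum of $n$ ones in $\mathbb K$.

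**Definition 1** *A morphism is a map $\chi:\mathbb K\to\mathbb R$ that preserves sums, products, $0$, and $1$. The ring of differences $\mathcal R(\mathbb K)$ consists of the formal differences $a-b$, where $a-b=a'-b'$ iff $a+b'+c=a'+b+c$ for some $c\in\mathbb K$.*

For $x,y\in\mathbb K^m$ we write $\langle x,y\rangle:=\sum_l x_ly_l$, and $x\odot y$ for the element-wise product. The vector of all ones is $\mathbf e$, and $\mathbf e_l$ is the $l^{\text{th}}$ standard basis vector.

### 1.3 Analysis Concepts

A real kernel is *p.s.d.* iff it equals $\langle\phi(x),\phi(y)\rangle_{\mathcal H}$ for a feature map $\phi$ into a real Hilbert space. Such kernels are closed under nonnegative combinations, products, and pointwise limits.

For $\alpha\in\mathbb N^r$ and $z\in\mathbb C^r$ we use the multi-index notation $|\alpha|$, $\alpha!$, $z^\alpha$, and $\binom z\alpha=\prod_i\binom{z_i}{\alpha_i}$.

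We need *Carlson's theorem* (Boas, 1954, Chapter 9): an entire function that is $O(e^{\beta|z|})$ with $\beta<\pi$ and vanishes on $\mathbb N$ is zero. It extends to $\mathbb N^r$ one variable at a time.

### 1.4 Paper Outline

In Section 2 we show that graph, rational, and R-convolution kernels admit the same read-outs, and give a finite difference criterion for them. Section 3 answers the first question: over a finitely generated semiring, morphisms are indispensable. Section 4 answers the second with a Schoenberg theorem for semirings. In Section 5 we prove that for walk counts this theorem breaks down exactly at growth rate $e^{2\pi\sqrt n}$. Section 6 examines when the read-outs can be assembled from morphisms, and Section 7 discusses what remains open. Two estimates on entire functions are deferred to Appendix A.

## 2. Admissible Read-Outs

Each of the three constructions computes an inner product over $\mathbb K$, and each can produce any inner product. We first make this precise.

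### 2.1 Kernel Definition

**Definition 2** *A function $\kappa:\mathcal X\times\mathcal X\to\mathbb K$ is a Gram kernel if on every finite subset of $\mathcal X$ it equals $\langle f(x),f(y)\rangle$ for some map $f$ into some $\mathbb K^m$. A read-out $\psi:\mathbb K\to\mathbb R$ is admissible if $\psi(\langle x,y\rangle)$ is* p.s.d. *on $\mathbb K^m$ for every $m$.*

Over $\mathbb R$, the Gram kernels are exactly the *p.s.d.* kernels.

Let a graph $G$ have edge labels in a finite set $\Sigma$, label-filtered weight matrices ${}^lA$, and starting and stopping vectors $p,q$, all with entries in $\mathbb K$. The walks of length $\ell$ in two such graphs are compared by

$$s_\ell(G,G'):=(q\otimes q')^\top\Big(\sum_{l\in\Sigma}{}^lA\otimes{}^lA'\Big)^{\ell}(p\otimes p')=\sum_{w\in\Sigma^\ell}f_G(w)f_{G'}(w),\tag{1}$$

where $f_G(w):=q^\top\,{}^{w_\ell}\!A\cdots{}^{w_1}\!A\,p$. A transducer $T$ without $\epsilon$-transitions compares strings by

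$$[\![T\circ T^{-1}]\!](u,v)=\sum_w[\![T]\!](u,w)\,[\![T]\!](v,w).\tag{2}$$

Objects $x$ with finite sets $R^{-1}(x)$ of decompositions are compared by the R-convolution

$$\sum_{\boldsymbol x\in R^{-1}(x)}\ \sum_{\boldsymbol x'\in R^{-1}(x')}\mu(\boldsymbol x,\boldsymbol x')\prod_i\kappa_i(x_i,x_i').\tag{3}$$

**Lemma 3** *The following are equivalent:*

1. *$\psi$ is admissible;*
2. *$\psi$ applied to (1) is* p.s.d. *for all $\Sigma$ and $\ell$;*
3. *$\psi$ applied to (2) is* p.s.d. *for all $T$;*
4. *$\psi$ applied to (3) is* p.s.d. *whenever $\mu$ and the $\kappa_i$ are Gram kernels.*

*In the second statement it suffices to test undirected trees with two labels, and for $\mathbb K=\mathbb N$ unweighted ones.*

**Proof** Gram kernels are closed under sums (concatenate the vectors), products (take Kronecker products), and summation over finite sets of parts (add the vectors). Hence (1)–(3) are Gram kernels, and the first statement implies the others.

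Conversely, pad $x\in\mathbb K^m$ with zeros and index it by $\{1,2\}^\ell$. In the complete binary tree of depth $\ell$, label left edges $1$ and right edges $2$. Give the edge into leaf $w$ weight $x_w$, and all other edges weight $1$. Let $p$ indicate the root and $q$ the vertices of depth $\ell$. A walk that reaches depth $\ell$ in $\ell$ steps never turns back, so $f_G(w)=x_w$. Over $\mathbb N$ we may replace leaf $w$ by $x_w$ leaves of unit weight.

For (2), given finitely many vectors $x^i$, use a one-state transducer that maps letter $i$ to letter $l$ with weight $x^i_l$. For (3), use the trivial decomposition with $\mu=1$ and $\kappa_1=\langle\cdot,\cdot\rangle$. ∎

### 2.2 Finite Differences

Like Arveson (1987), we work with iterated differences. For $a\in\mathbb K^k$ put

$$D(a):=\sum_{S\subseteq\{1,\dots,k\}}(-1)^{k-|S|}\,\psi\Big(\sum_{i\in S}a_i\Big),$$

so that $D$ of the empty tuple is $\psi(0)$. Inclusion–exclusion gives

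$$\psi(a_1+\dots+a_m)=\sum_{S\subseteq\{1,\dots,m\}}D\big((a_i)_{i\in S}\big).\tag{4}$$

**Lemma 4** *A read-out is admissible iff $D(x\odot y)$ is* p.s.d. *on $\mathbb K^k$ for every $k\ge0$.*

**Proof** Sufficiency follows from (4) with $a=x\odot y$. For necessity, let $\phi$ be a feature map of $\psi(\langle x,y\rangle)$ on $\mathbb K^k$. Let $x_S$ be $x$ with the entries outside $S$ set to zero, and put $\rho(x):=\sum_S(-1)^{|S|}\phi(x_S)$. Then

$$\langle\rho(x),\rho(y)\rangle_{\mathcal H}=\sum_{S,S'}(-1)^{|S|+|S'|}\,\psi\Big(\sum_{i\in S\cap S'}x_iy_i\Big).$$

Fix $U=S\cap S'$. Each index outside $U$ lies in neither set, in $S$ only, or in $S'$ only, and so contributes a factor $1-1-1=-1$. The sum is therefore $D(x\odot y)$. ∎

For $a\in\mathbb K^r$ and $\alpha\in\mathbb N^r$, let $D^\alpha(a)$ be $D$ of the tuple that repeats each $a_i$ exactly $\alpha_i$ times. Then (4) yields Newton's formula

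$$\psi(\langle n,a\rangle)=\sum_\alpha\binom n\alpha D^\alpha(a),\qquad n\in\mathbb N^r.\tag{5}$$

If $\psi$ is admissible, Lemma 4 applied to two points gives

$$D^\alpha(x\odot x)\ge0,\qquad 2\,|D^\alpha(x\odot y)|\le D^\alpha(x\odot x)+D^\alpha(y\odot y).\tag{6}$$

In particular, $\psi(\langle n,x\odot x\rangle)$ is nondecreasing in each $n_i$.

## 3. Kernels without Morphisms?

Fix an admissible $\psi$, and write $a\equiv b$ if $\psi(ua+v)=\psi(ub+v)$ for all $u,v\in\mathbb K$. This equivalence respects sums and products, so $\mathbb K/{\equiv}$ is a semiring. We need the following cancellation property.

**Lemma 5** *If $\sum_i(a_i^2+b_i^2)+c\equiv2\sum_ia_ib_i+c$ for some $c$, then $a_i\equiv b_i$ for all $i$.*

**Proof** Adding $c^2+c+2$ to both sides replaces $c$ by $1+(c+1)^2$. Hence the vectors

$$x=(a_1,b_1,a_2,b_2,\dots,1,c+1),\qquad y=(b_1,a_1,b_2,a_2,\dots,1,c+1)$$

satisfy $\langle x,x\rangle=\langle y,y\rangle\equiv\langle x,y\rangle$. For a feature map $\phi$ of $\psi(\langle\cdot,\cdot\rangle)$ this gives $\|\phi(x)-\phi(y)\|^2=0$.

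Let $z$ have $u$ in position $2i-1$, $v$ in the penultimate position, and zeros elsewhere. Taking inner products with $\phi(z)$ yields $\psi(ua_i+v)=\psi(ub_i+v)$. ∎

**Theorem 6** *Let $\mathbb K$ be finitely generated. Two elements of $\mathbb K$ are separated by an admissible read-out iff they are separated by a morphism. In particular, $\mathbb K$ has a nonconstant admissible read-out iff it has a morphism.*

**Proof** Morphisms are admissible, and they separate $0$ from $1$. Conversely, suppose $\psi(a)\ne\psi(b)$, and let $\mathcal R:=\mathcal R(\mathbb K/{\equiv})$. By Lemma 5, a sum of squares in $\mathcal R$ vanishes only if every element being squared vanishes. Thus $\mathcal R$ has no nonzero nilpotents. The same lemma shows that $r:=a-b$ is nonzero, since $a\not\equiv b$.

If $-1$ were a sum of squares in $\mathcal R[1/r]$, clearing denominators would give $r^{2N}+\sigma=0$ in $\mathcal R$ with $\sigma$ a sum of squares. Then $r^N=0$, which is impossible. A commutative ring in which $-1$ is not a sum of squares has a homomorphism into a real closed field (Bochnak et al., 1998, Theorem 4.3.7).

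Since $\mathcal R[1/r]$ is a finitely generated ring, such a homomorphism is a solution of a finite system of integer polynomial equations. By Tarski's transfer principle the system also has a real solution. The resulting morphism $\chi$ makes $\chi(a)-\chi(b)$ invertible, hence nonzero. ∎

A dataset contains finitely many weights, and Theorem 6 applies to the subsemiring they generate. If two distinct integers coincide in $\mathbb K$, no subsemiring has a morphism, so *every admissible read-out is constant*. This covers the Boolean and tropical semirings and all finite semirings.

Finite generation cannot be dropped. Take the real functions on $[0,1]$ with finite moments of all orders, modulo null sets (Arens, 1946). The integral is a nonconstant admissible read-out. A morphism $\chi$ would be monotone, because nonnegative functions are squares, and would therefore fix the constants. Put $t_0:=\chi(t)\in[0,1]$ and $f(t):=-\log|t-t_0|$. For every $M$ there is a $C$ with $f+C(t-t_0)^2\ge M$. Hence $\chi(f)\ge M$ for all $M$, which is absurd.

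## 4. Schoenberg Series

We now describe the admissible read-outs themselves. The plan is to interpolate $n\mapsto\psi(\langle n,a\rangle)$ by an entire function and to read off its Taylor coefficients. We give two ways to interpolate, then combine them in Section 4.4.

### 4.1 Positive Forms

**Definition 7** *A positive $k$-form is a symmetric function $L:\mathbb K^k\to\mathbb R$, additive in each argument, such that $L(x\odot y)$ is* p.s.d. *on $\mathbb K^k$. A positive $0$-form is a nonnegative constant. A Schoenberg series is a function*

$$\psi(a)=\sum_{k=0}^\infty L_k(a,\dots,a),\tag{7}$$

*where each $L_k$ is a positive $k$-form and the sum converges for all $a\in\mathbb K$.*

For instance, $\chi(a_1)\cdots\chi(a_k)$ is a positive form for every morphism $\chi$. Over $\mathbb N$, additivity makes (7) an ordinary power series with nonnegative coefficients.

**Lemma 8** *Every Schoenberg series is admissible.*

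**Proof** By additivity,

$$L_k(\langle x,y\rangle,\dots,\langle x,y\rangle)=\sum_{l_1,\dots,l_k}L_k(x_{l_1}y_{l_1},\dots,x_{l_k}y_{l_k}),$$

and each term is *p.s.d.* Now sum over $k$. ∎

### 4.2 Interpolation by Subdivision

Suppose that an integer $d\ge2$ is invertible in $\mathbb K$. Then every number in $\mathbb D:=\{n/d^j:n,j\in\mathbb N\}$ defines an element of $\mathbb K$, compatibly with sums and products. The following argument adapts Bernstein's (1929) treatment of absolutely monotone functions.

**Lemma 9** *Let $d$ be invertible and $\psi$ admissible. For every $a\in\mathbb K^r$ there is an entire function $F_a$ on $\mathbb C^r$, with real coefficients, such that $F_a(t)=\psi(\langle t,a\rangle)$ for all $t\in\mathbb D^r$.*

**Proof** Let $N=d^{2j}$, so that $a/N=(\mathbf e/d^j)\odot(a/d^j)$. By (5) and (6), for every integer $\rho\ge1$,

$$\sum_\alpha\binom{N\rho\,\mathbf e}{\alpha}|D^\alpha(a/N)|\le\tfrac12\big[\psi(\rho r)+\psi(\rho\langle a,a\rangle)\big]=:M_\rho.\tag{8}$$

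The bound does not depend on $N$. Hence the numbers $N^{|\alpha|}D^\alpha(a/N)/\alpha!$ have absolute values with upper limit at most $M_\rho\rho^{-|\alpha|}$ as $j\to\infty$. Along a diagonal subsequence they converge, for all $\alpha$, to limits $c_\alpha$. Since $\rho$ is arbitrary, $F_a(z):=\sum_\alpha c_\alpha z^\alpha$ is entire.

Fix $t\in\mathbb D^r$ and $\rho>\max_it_i$. For large $j$ we have $Nt\in\mathbb N^r$, and (5) gives

$$\psi(\langle t,a\rangle)=\sum_\alpha\binom{Nt}{\alpha}D^\alpha(a/N).$$

Along the subsequence, the term with index $\alpha$ tends to $c_\alpha t^\alpha$. Because $\binom{Nt}\alpha\le(t/\rho)^\alpha\binom{N\rho\mathbf e}\alpha$, (8) bounds its absolute value by $M_\rho(t/\rho)^\alpha$. Dominated convergence finishes the proof. ∎

### 4.3 Interpolation by Newton Series

Without division we can sample $\psi$ only at integer multiples, and we need a growth condition. Call $x\in\mathbb K^r$ *tame* if there are $C$ and $0<c<2\pi$ such that

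$$\psi(\langle n,x\odot x\rangle)\le C\exp\Big(c\sum_i\sqrt{n_i}\Big)\quad\text{for all }n\in\mathbb N^r.\tag{9}$$

**Lemma 10** *Let $\psi$ be admissible. For tame $x,y\in\mathbb K^r$, the series*

$$F_{x\odot y}(z):=\sum_\alpha\binom z\alpha D^\alpha(x\odot y)$$

*is entire, equals $\psi(\langle z,x\odot y\rangle)$ on $\mathbb N^r$, and is $O(\exp(2\beta\sum_i\sqrt{|z_i|}))$ for some $\beta<\pi$. Moreover, $\partial_1\cdots\partial_rF_{x\odot y}(0)$ is a* p.s.d. *kernel on the tame vectors.*

**Proof** By (5), (6), and (9), the numbers $u_\alpha:=|D^\alpha(x\odot y)|$ satisfy the hypothesis of Lemma 16 with some $c<2\pi$. That lemma and (5) give the first three claims.

Now take finitely many tame vectors, with a common $\beta<\pi$, and put $H_{xy}(u,v):=F_{x\odot y}(u\odot v)$. Since $2\sqrt{|u_iv_i|}\le|u_i|+|v_i|$,

$$|H_{xy}(u,v)|\le C\prod_ie^{\beta|u_i|}e^{\beta|v_i|}.\tag{10}$$

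Let $\phi$ be a feature map of $\psi(\langle\cdot,\cdot\rangle)$. For $u,v\in\mathbb N^r$ we have

$$H_{xy}(u,v)=\langle\phi(u\odot x),\phi(v\odot y)\rangle_{\mathcal H}.$$

Lemma 17 provides functionals $T_j$, each a finite real combination of evaluations on $\mathbb N$, that converge in norm to $T:h\mapsto h'(0)$. Applying $T_j$ to all $2r$ variables of $H_{xy}$ therefore gives a *p.s.d.* matrix in $x$ and $y$.

Applying $T_j$, $T$, or $T_j-T$ to one variable leaves an entire function of the others. It obeys the bound (10) in those variables, with $C$ multiplied by the norm of the functional. We may thus replace $T_j$ by $T$ one variable at a time, with total error tending to zero. The limit is the coefficient of $u_1v_1\cdots u_rv_r$ in $H_{xy}$, which is $\partial_1\cdots\partial_rF_{x\odot y}(0)$. ∎

### 4.4 Classification

**Theorem 11** *Assume that at least one of the following holds:*

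*(a) some integer $d\ge2$ is invertible in $\mathbb K$;*

*(b) $\psi(na)=O(e^{\varepsilon\sqrt n})$ as $n\to\infty$, for every $a\in\mathbb K$ and $\varepsilon>0$.*

*Then $\psi$ is admissible iff it is a Schoenberg series.*

**Proof** One direction is Lemma 8, so let $\psi$ be admissible. In case (a), take $F_a$ from Lemma 9. In case (b) every vector is tame, because monotonicity gives

$$\psi(\langle n,x\odot x\rangle)\le\psi\big((\max\nolimits_in_i)\,\langle x,x\rangle\big).$$

We then take $F_a=F_{a\odot\mathbf e}$ from Lemma 10.

For every $a\in\mathbb K^r$ and every matrix $U\in\mathbb N^{r\times s}$,

$$F_a(Uz)=F_{U^\top a}(z).\tag{11}$$

Indeed, in case (a) the two sides agree on $\mathbb D^s$, which is dense in the positive orthant. In case (b) they agree on $\mathbb N^s$, and Carlson's theorem applies.

Put $L_0:=\psi(0)\ge0$, and for $a\in\mathbb K^k$ define

$$L_k(a):=\frac1{k!}\,\partial_1\cdots\partial_kF_a(0).$$

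Permutation matrices in (11) show that $L_k$ is symmetric. For additivity, let $b,b'\in\mathbb K$ and $a'\in\mathbb K^{k-1}$, and write $F:=F_{(b,b',a')}$. By (11),

$$F_{(b+b',a')}(z,z')=F(z,z,z'),\quad F_{(b,a')}(z,z')=F(z,0,z'),\quad F_{(b',a')}(z,z')=F(0,z,z').$$

The chain rule now gives $L_k(b+b',a')=L_k(b,a')+L_k(b',a')$.

Next, (11) gives $F_{(b,\dots,b)}(z)=F_b(z_1+\dots+z_k)$. Hence $L_k(b,\dots,b)=F_b^{(k)}(0)/k!$, and

$$\psi(b)=F_b(1)=\sum_kL_k(b,\dots,b).$$

It remains to show that $L_k(x\odot y)$ is *p.s.d.* In case (b) this is Lemma 10. In case (a), writing the derivative as a limit of difference quotients gives

$$k!\,L_k(x\odot y)=\lim_{j\to\infty}d^{2jk}\,D\big((x/d^j)\odot(y/d^j)\big),$$

which is *p.s.d.* by Lemma 4. ∎

Condition (a) places no restriction on $\psi$. It holds in every semiring whose nonzero elements are invertible (use $d=2$, or $d=3$ if $2=0$), and in every semiring containing such a one. For all of these, Lemma 3 and Theorem 11 give a necessary and sufficient condition for a read-out to make every semiring R-convolution of Gram kernels *p.s.d.*

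## 5. The Counting Semiring

The main example excluded by (a) is $\mathbb N$, where (1) counts the matching walks of two unweighted graphs. Here the growth condition turns out to be necessary.

### 5.1 Negative Coefficients

On binary data the identity $x=x^2$ lets a quadratic feature stand in for a linear one. No nontrivial polynomial identity holds on all of $\mathbb N$, but the identity $\sin\pi x=0$ does, and it can be used in the same way.

**Lemma 12** *Let $K\ge1$, and suppose that $n=\sum_{k>K}g_kn^k$ for all $n\in\mathbb N$. Let $w_k>0$ satisfy $\sum_{k>K}g_k^2/w_k\le1$. Then $-n+\sum_{k>K}w_kn^k$ is admissible on $\mathbb N$, provided it converges for all $n$.*

**Proof** Take finitely many $x^i\in\mathbb N^m$ and $\gamma_i\in\mathbb R$, and put $m_{lk}:=\sum_i\gamma_i(x^i_l)^k$. By hypothesis $m_{l1}=\sum_{k>K}g_km_{lk}$, so the Cauchy–Schwarz inequality gives $m_{l1}^2\le\sum_{k>K}w_km_{lk}^2$. The $m_{lk}$ are the diagonal entries of the tensor $\sum_i\gamma_i(x^i)^{\otimes k}$. Therefore

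$$\sum_{i,j}\gamma_i\gamma_j\langle x^i,x^j\rangle=\sum_lm_{l1}^2\le\sum_{k>K}w_k\Big\|\sum_i\gamma_i(x^i)^{\otimes k}\Big\|^2=\sum_{i,j}\gamma_i\gamma_j\sum_{k>K}w_k\langle x^i,x^j\rangle^k.\qquad∎$$

For example, let $g_k$ be the coefficients of $z-\sin(\pi z)/\pi$. Then $\sum_kg_k^2\,k!=\pi^{-2}\sinh(\pi^2)-1<1000$, so we may take $K=1$ and $w_k=1000/k!$. Dividing by $1000$ and adding $1$, we find that

$$\exp\big(s_\ell(G,G')\big)-1.001\,s_\ell(G,G')\tag{12}$$

is *p.s.d.* on unweighted labeled graphs of every size, with integer $p$ and $q$. On weighted graphs it is not, because $e^{xy}-1.001xy$ has a negative mixed derivative at the origin.

### 5.2 A Sharp Threshold

**Theorem 13** *Let $\mathbb K=\mathbb N$.*

1. *If $\psi$ is admissible and $\psi(n)=O(e^{c\sqrt n})$ for some $c<2\pi$, then $\psi$ is a power series with nonnegative coefficients.*
2. *For arbitrary real $c_1,\dots,c_K$ and all sufficiently large $C$, the read-out*

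$$\psi(n)=\sum_{j=1}^Kc_jn^j+C\sum_{k>K}\frac{\pi^{2k}}{(k!)^2}\,n^k\tag{13}$$

*is admissible and $O(e^{2\pi\sqrt n})$. If some $c_j$ is negative, no power series with nonnegative coefficients agrees with it on $\mathbb N$.*

**Proof** *Part 1.* We may assume $c>0$. Since $\sqrt{\sum_in_i}\le\sum_i\sqrt{n_i}$, the vector $\mathbf e\in\mathbb N^k$ is tame for every $k$. Lemma 10 and Carlson's theorem give $F_{\mathbf e}(z)=F_1(z_1+\dots+z_k)$, where $F_1$ is entire and interpolates $\psi$. The last claim of Lemma 10 then says that $F_1^{(k)}(0)\ge0$ for $k\ge1$. Also $F_1(0)=\psi(0)\ge0$.

*Part 2.* Write $B_k:=\pi^{2k}/(k!)^2$ and $Q(z):=(z+1)(z+2)\cdots(z+2K)$. Let $P$ be the Taylor polynomial of order $K-1$ of $zQ(z)/\sin\pi z$ at the origin, and set

$$h(z):=\frac{P(z)\sin\pi z}{Q(z)}.$$

This function is entire and vanishes on $\mathbb N$, and $z-h(z)=O(z^{K+1})$ at the origin. Thus $z-h(z)=\sum_{k>K}g_kz^k$ satisfies the first hypothesis of Lemma 12.

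For large $|z|$ we have $|h(z)|=O(|z|^{-K-1}e^{\pi|z|})$. Cauchy's estimate on the circle of radius $k/\pi$, together with Stirling's formula, gives

$$|g_k|=O\big(k^{-K-1}(e\pi/k)^k\big),\qquad g_k^2=O\big(k^{-2K-1}B_k\big).$$

For $1\le j\le K$ we have $B_k/B_{k+j-1}=O(k^{2K-2})$, so $C_j:=\sum_{k>K}g_k^2/B_{k+j-1}$ is finite and positive. Apply Lemma 12 with $w_k=C_jB_{k+j-1}$, and multiply by the admissible function $n^{j-1}$. This shows that

$$-n^j+C_j\sum_{k\ge K+j}B_kn^k$$

is admissible. Once $C\ge\sum_j|c_j|C_j$, (13) is a nonnegative combination of these functions plus a Schoenberg series, and hence admissible. The growth bound follows from

$$\sum_kB_kn^k\le\Big(\sum_k\frac{(\pi\sqrt n)^k}{k!}\Big)^2=e^{2\pi\sqrt n}.$$

Finally, suppose that a power series $F$ with nonnegative coefficients agrees with (13) on $\mathbb N$. Then $|F(z)|\le\psi(\lceil|z|\rceil)$. By Carlson's theorem $F$ has the same coefficients as (13), so every $c_j\ge0$. ∎

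In particular, "every $\varepsilon>0$" in Theorem 11(b) cannot be weakened to "some $\varepsilon>0$ depending on $a$."

## 6. Mixtures of Morphisms?

A morphism turns (1) into an ordinary real random walk kernel. It is therefore useful to know when a Schoenberg series can be assembled from morphisms. Let $X$ be the set of morphisms, with the topology of pointwise convergence. We call $\psi$ a *mixture* if

$$\psi(a)=\sum_{k=0}^\infty\int_{X^k}\chi_1(a)\cdots\chi_k(a)\,d\nu_k(\chi_1,\dots,\chi_k)\tag{14}$$

for finite nonnegative measures $\nu_k$, where all integrals exist and the series converges.

### 6.1 Bounded Semirings

Call $\mathbb K$ *bounded* if for every $a$ there is an $N\in\mathbb N$ such that $N-a^2$ is a sum of squares in $\mathcal R(\mathbb K)$. The next step is the standard Gelfand–Naimark–Segal construction. It parallels the passage to enveloping $C^*$-algebras in Beltiţă and Neeb (2014).

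**Theorem 14** *On a bounded semiring, the Schoenberg series are exactly the mixtures.*

**Proof** The symmetrization of $\int\prod_i\chi_i(a_i)\,d\nu_k$ is a positive form, so mixtures are Schoenberg series.

Conversely, a nonzero positive $k$-form extends to a linear functional $\Lambda$ on the real algebra $\mathcal A:=\mathbb R\otimes\mathcal R(\mathbb K)^{\otimes k}$, with tensor products over $\mathbb Z$. Positivity says that $\Lambda(f^2)\ge0$ for all $f\in\mathcal A$. Let $\mathcal H$ be the complexified Hilbert space obtained from the semi-inner product $\Lambda(fg)$.

Write $a^{(i)}$ for the tensor with $a$ in position $i$ and $1$ elsewhere. Boundedness gives $\Lambda((a^{(i)}f)^2)\le N\Lambda(f^2)$. Multiplication by the $a^{(i)}$ therefore defines commuting bounded self-adjoint operators on $\mathcal H$, which generate a commutative unital $C^*$-algebra.

By the theorems of Gelfand and Riesz, the functional $M\mapsto\langle M1,1\rangle_{\mathcal H}$ is integration against a finite measure on the spectrum of this algebra. Each point $\omega$ of the spectrum gives $k$ morphisms $\chi_i(a):=\omega(a^{(i)})$. Pushing the measure forward to $X^k$ yields $\nu_k$. ∎

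### 6.2 Special Cases

The following semirings are bounded and contain $1/2$, so Theorems 11 and 14 determine all their admissible read-outs.

**Real and probability:** The only morphism of $\mathbb R$ or $\mathbb R_+$ is the identity. We recover the classical answer $\psi(a)=\sum_kc_ka^k$ with $c_k\ge0$.

**Logarithmic:** The semiring $\mathbb R\cup\{-\infty\}$ is isomorphic to $\mathbb R_+$, so $\psi(a)=c_0+\sum_{k\ge1}c_ke^{ka}$ with $c_k\ge0$.

**Expectation** (Eisner, 2002): The elements are pairs $(p,v)\in\mathbb R_+\times\mathbb R$, added componentwise, with $(p,v)(p',v')=(pp',pv'+vp')$. Every pair with $p>0$ is a square, which gives boundedness. Since $(0,v)^2=0$, the only morphism is $(p,v)\mapsto p$. Hence $\psi(p,v)=\sum_kc_kp^k$ with $c_k\ge0$, and no admissible read-out depends on $v$.

### 6.3 A Read-Out Beyond Morphisms

The polynomial semiring $\mathbb R_+[t]$ arises when a decay factor on the edges is kept as an indeterminate. Its morphisms are the evaluations at real points. It satisfies Theorem 11(a), but it is not bounded.

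**Theorem 15** *The semiring $\mathbb R_+[t]$ has an admissible read-out that is not a mixture.*

**Proof** Motzkin's (1967) polynomial $M(s,t)=s^4t^2+s^2t^4-3s^2t^2+1$ is nonnegative but not a sum of squares. The cone of sums of squares in $\mathbb R[s,t]$ is closed in the finest locally convex topology (Berg et al., 1979; Schmüdgen, 1979). Hence some linear functional $\Lambda$ is nonnegative on squares and has $\Lambda(M)<0$. Since $M$ is symmetric, we may average $\Lambda$ over the exchange of $s$ and $t$.

Then $L(a,b):=\Lambda(a(s)b(t))$ is a positive $2$-form, and $\psi(a):=L(a,a)$ is admissible by Lemma 8. Suppose (14) holds. Comparing coefficients of $\tau^2$ in $\psi(\tau a)$, for $\tau\ge0$, gives

$$\Lambda(a(s)a(t))=\int a(s)a(t)\,d\nu_2(s,t).$$

The products $a(s)a(t)$ with $a\in\mathbb R_+[t]$ span the symmetric polynomials. Therefore $\Lambda(M)=\int M\,d\nu_2\ge0$, a contradiction. ∎

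## 7. Outlook and Discussion

Morphisms entered the theory of rational kernels as a convenient sufficient condition. Theorem 6 shows that on any finite dataset they also limit what a generally valid kernel can distinguish. Theorems 11 and 14 show that, for the real, logarithmic, and expectation semirings, every valid read-out is a power series in a single morphism. The corresponding graph kernels can thus be computed from one real random walk kernel.

We found two further sources of kernels. One is the gap between nonnegative polynomials and sums of squares. The other is the integrality of walk counts, which a read-out can exploit from growth $e^{2\pi\sqrt n}$ on, but at no smaller constant in the exponent. The read-outs of Section 5 apply equally to any kernel that is an inner product of count vectors.

Our results have two limits. First, when neither hypothesis of Theorem 11 holds, we have the criterion of Lemma 4 and the restriction of Theorem 6, but no general parametrization of the admissible read-outs. Theorem 13 shows that (7) cannot serve as one.

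Second, admissibility asks for validity on all Gram kernels at once, and says nothing about a particular family of base kernels. Optimal assignment kernels, for example, fail to be *p.s.d.* in general (Vert, 2008) but are *p.s.d.* for hierarchical base kernels (Kriege et al., 2016). It would be interesting to know which restricted classes of graphs already force the conclusions of Theorems 6 and 11.

## Appendix A. Two Estimates on Entire Functions

Both estimates belong to the classical theory of interpolation at the integers (see Boas, 1954). We prove them because the threshold in Theorem 13 depends on their exact constants.

### A.1 Growth of Newton Series

**Lemma 16** *Let $c>0$, and let $u_\alpha\ge0$ satisfy $\binom n\alpha u_\alpha\le C\exp(c\sum_i\sqrt{n_i})$ for all $n,\alpha\in\mathbb N^r$. For every $\beta>c/2$, the series $\sum_\alpha|\binom z\alpha|\,u_\alpha$ converges locally uniformly on $\mathbb C^r$ and is $O(\exp(2\beta\sum_i\sqrt{|z_i|}))$.*

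**Proof** Put $n(j):=\lceil(2j/c)^2\rceil+j$. For $j\ge1$,

$$\binom{n(j)}j\ge\frac{(2j/c)^{2j}}{j!},\qquad\sqrt{n(j)}\le\frac{2j}c+\frac c4+1.$$

By Stirling's formula,

$$e^{c\sqrt{n(j)}}\Big/\binom{n(j)}j=O\Big(j!\,\Big(\frac{ec}{2j}\Big)^{2j}\Big)=O\Big(\frac{\beta^{2j}}{j!}\Big).$$

Choosing $n_i=n(\alpha_i)$ in the hypothesis gives $u_\alpha\le C'\prod_i\beta^{2\alpha_i}/\alpha_i!$. It therefore suffices to treat one variable.

For $0<\varepsilon<1$ we have $\beta^{2j}/j!\le\varepsilon^je^{\beta^2/\varepsilon}$. For $|z|\le\rho$ with $\rho>0$ we have $|\binom zj|\le\binom{\rho+j-1}j$. Hence

$$\sum_j\Big|\binom zj\Big|\frac{\beta^{2j}}{j!}\le e^{\beta^2/\varepsilon}\sum_j\binom{\rho+j-1}j\varepsilon^j=e^{\beta^2/\varepsilon}(1-\varepsilon)^{-\rho}.$$

With $\varepsilon=\beta/(\beta+\sqrt\rho)$, the right-hand side is at most $e^{\beta^2+2\beta\sqrt\rho}$. ∎

### A.2 Derivatives from Integer Samples

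**Lemma 17** *Let $0<\beta<\pi$, and consider the entire functions with $\|h\|:=\sup_z|h(z)|e^{-\beta|z|}<\infty$. On this space, $h\mapsto h'(0)$ is a norm limit of finite real combinations of evaluations at points of $\mathbb N$.*

**Proof** Fix $\beta<\rho<\pi$. The exponential maps the disk $|\zeta|\le\rho$ injectively onto a closed Jordan domain that avoids $(-\infty,0]$. By Runge's theorem, the principal logarithm is a uniform limit of polynomials on this domain. By conjugation symmetry the polynomials can be taken real. So for every $\varepsilon>0$ there are finitely many real $w_n$ with

$$\Big|\sum_nw_ne^{n\zeta}-\zeta\Big|\le\varepsilon\quad\text{for }|\zeta|\le\rho.$$

Write the function inside the absolute value as $\sum_k\delta_k\zeta^k$, so that $|\delta_k|\le\varepsilon\rho^{-k}$. Expanding $h$ in its Taylor series gives

$$\sum_nw_nh(n)-h'(0)=\sum_k\delta_k\,h^{(k)}(0).$$

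For $k\ge1$, Cauchy's estimate on the circle of radius $k/\beta$ yields

$$|h^{(k)}(0)|\le k!\,(e\beta/k)^k\,\|h\|\le e\sqrt k\,\beta^k\|h\|.$$

The error is therefore at most $\varepsilon\|h\|\big(1+e\sum_{k\ge1}\sqrt k\,(\beta/\rho)^k\big)$. The sum is finite and independent of $\varepsilon$. ∎
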